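\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\rb}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pol}{\mathcal{P}_\alpha}
\newcommand{\Hs}{\mathcal{H}}
\newcommand{\Nq}{\mathcal{N}}

\title{On the smallest polynomial that turns a multivariate spline\\ into a positive-definite kernel}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A polynomial has to be added to a multivariate spline before it becomes a positive-definite kernel. Infinitely wide one-hidden-layer networks, with the $\alpha$-th power of the rectified linear unit as activation, supply such a polynomial. We ask how far it is from the smallest possible one. On a ball it is exactly twice the smallest, for every $\alpha$ and in every dimension, and this identity characterizes ellipsoids among convex bodies. On all other convex bodies it remains optimal up to a factor that depends on $\alpha$ only. The same arguments give an exact formula for the network norm on the ball, and dimension-free upper and lower bounds on the network norm of polynomials of any fixed degree on convex bodies of large Gaussian width.
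\end{abstract}

\section{Introduction}

The spline kernel $S(x,y)\propto(-1)^{\alpha+1}\|x-y\|^{2\alpha+1}$ on $\rb^d$, with $\alpha\in\mathbb{N}$, is only conditionally positive-definite~\cite{duchon,wendland}. To use it as a covariance function on a domain $K$, or to expand it in random features, we need a \emph{correction}: a symmetric polynomial $P(x,y)$, of degree at most $\alpha$ in each variable, such that $S+P$ is positive-definite on $K$.

Extending~\cite{leroux}, Bach~\cite{bach} showed that neural networks provide a correction when $K$ is a ball. The construction works on any convex body. Averaging over all neurons whose hyperplane meets $K$ gives
$$
\E_w\int_{b\,\in\,w^\top K}(w^\top x-b)_+^\alpha(w^\top y-b)_+^\alpha\,db=S(x,y)+P_K(x,y),
$$
where $w$ is uniform on a sphere and $P_K$ is a polynomial. The size of a correction matters: since $S(x,x)=0$, any random feature for $S+P$ has second moment $P(x,x)$ at $x$. Could other features, neural or not, get by with a much smaller polynomial?

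There is a least correction $P_K^\star$ for the order $\preceq$ between kernels, and we prove the following.
\begin{itemize}
\item We always have $P_K^\star\preceq\frac12P_K$, with equality if and only if $K$ is an ellipsoid (Prop.~\ref{prop:ell}). The factor $\frac12$ is gained by a change of activation, from $u_+$ to $|u|/2$ when $\alpha=1$.
\item Our main result is that $P_K^\star\succeq c_\alpha P_K$ for every convex body in every dimension, where $c_\alpha>0$ depends only on $\alpha$ (Prop.~\ref{prop:main}).
\item On the ball, we compute the network norm exactly (Prop.~\ref{prop:norm}). In~\cite{bach} this is done for $d=1$, with only an equivalence of norms for $d>1$. On convex bodies whose Gaussian width is large compared to their diameter, we find the norm of every polynomial up to factors depending only on $\alpha$ and its degree (Prop.~\ref{prop:poly}).
\end{itemize}

\paragraph{Related work.} The closest results concern $\alpha=0$, where the correction is a number, namely the maximal energy of Alexander and Stolarsky~\cite{as}. It was computed for balls in~\cite{hnw} and for ellipsoids in~\cite{cgp}. The latter paper bounds it by the mean width for symmetric bodies, and from below by inscribing an ellipsoid; the two bounds differ by a factor $\sqrt d$ on the cube. The same number is the derivative at zero of the magnitude function~\cite{rw,pendyala}, which is compared with the mean width in~\cite{meckes}. Our proofs include $\alpha=0$, but our subject is general $\alpha$, where the correction is a matrix of size $\binom{d+\alpha}{\alpha}$ that has to be bounded in all directions. Writing isotropic kernels as averages of one-dimensional ones goes back to the turning bands of Matheron~\cite{matheron}.

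\section{From neural networks to polynomial corrections}

Let $K\subset\rb^d$ be a convex body, that is, a compact convex set with non-empty interior. We take $w$ uniform on the sphere of radius $\sqrt d$; another radius would multiply all kernels below by the same constant. We write $I(w)=w^\top K=[a_-(w),a_+(w)]$ and $W=a_+-a_-$. With $u=w^\top x-b$, $v=w^\top y-b$ and $\tau(u)=\frac12{\rm sign}(u)u^\alpha$, define
\begin{align*}
k_K(x,y)&=\E\int_{I(w)}u_+^\alpha v_+^\alpha\,db,& k_K^\circ(x,y)&=\E\int_{I(w)}\tau(u)\tau(v)\,db,\\
P_K(x,y)&=\frac12\E\int_{I(w)}u^\alpha v^\alpha\,db,& S(x,y)&=\frac{(-1)^{\alpha+1}\alpha!^2}{2(2\alpha+1)!}\,\E|w^\top(x-y)|^{2\alpha+1}.
\end{align*}
On a ball, $k_K$ is proportional to the kernel $k_d^{(\alpha)}$ of~\cite{bach}. We denote by $\Hs$ its reproducing kernel Hilbert space (RKHS).

Measures are finite and signed unless stated otherwise, and $k[\nu]=\iint k\,d\nu\,d\nu$. Let $\Pol$ be the space of polynomials of degree at most $\alpha$. A symmetric $P\in\Pol\otimes\Pol$ is the same thing as a quadratic form $P[\ell]$ in the linear form $\ell\in\Pol^*$. We say that $\nu$ \emph{extends} $\ell$ if $\nu(p)=\ell(p)$ for all $p\in\Pol$, in which case $P[\nu]=P[\ell]$.

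\begin{proposition}[Least correction]\label{prop:least}
We have $k_K=S+P_K$ and $k_K^\circ=S+\frac12P_K$ on $K\times K$. With $\nu$ ranging over the measures on $K$ that extend $\ell$,
\begin{equation}\label{eq:star}
P_K^\star[\ell]:=\sup_\nu\big(-S[\nu]\big)=\tfrac12P_K[\ell]-\inf_\nu k_K^\circ[\nu]
\end{equation}
is a quadratic form, and $P$ is a correction if and only if $P\succeq P_K^\star$.
\end{proposition}
\begin{proof}
A Beta integral gives $S=-\frac12\E\int u^\alpha v^\alpha1_{uv<0}\,db$. By the symmetry $(w,b)\to(-w,-b)$, we have $k_K=\frac12\E\int_{I(w)}u^\alpha v^\alpha(1-1_{uv<0})\,db$. Also $\tau(u)\tau(v)=\frac14u^\alpha v^\alpha(1-2\cdot1_{uv<0})$ almost everywhere. This gives the two identities, and hence the equality in Eq.~\eqref{eq:star}.

Next, $k_K^\circ[\nu]$ is the squared $L_2$-norm of $T\nu(w,b)=\int\tau(w^\top x-b)\,d\nu(x)$ on $\{b\in I(w)\}$. The infimum is the squared distance from $T\nu$ to the image under $T$ of the measures vanishing on $\Pol$, so it is quadratic in $\ell$. The last claim restates that $S[\nu]+P[\nu]\geqslant0$ for all $\nu$.
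\end{proof}

Note that $P_K^\star$ increases with $K$. For a measure, a distribution or a linear form, we write $m_j(w)$ for its value on $x\mapsto(w^\top x)^j$. This is a homogeneous polynomial of degree $j$. For a measure $\nu$ on $K$, let $U\nu(w,b)=\int(w^\top x-b)^\alpha d\nu(x)$. Splitting the integral at $b=w^\top x$ gives, for $j\geqslant1$,
\begin{equation}\label{eq:mom}
\int_{I(w)}b^{j-1}\,T\nu\,db=\beta_j\,m_{\alpha+j}(w)-\frac12\sum_\pm\int_0^{a_\pm(w)}b^{j-1}\,U\nu\,db,
\qquad\beta_j=\int_0^1b^{j-1}(1-b)^\alpha db.
\end{equation}

\paragraph{From measures to distributions.} For a real compactly supported distribution $\nu$, let $\hat\nu(\xi)=\nu(e^{i\xi^\top x})$ and $\Phi_\nu(t)=\E[\hat\nu(tw)\hat\nu(-tw)]$. This is an even entire function, equal to $\E|\hat\nu(tw)|^2$ for real $t$. Let $[\Phi]_{2\alpha}$ denote the Taylor polynomial of degree $2\alpha$ at zero. The classical integral
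$$\int_0^\infty\frac{\cos tz-[\cos tz]_{2\alpha}}{t^{2\alpha+2}}\,dt=\frac{(-1)^{\alpha+1}\pi}{2(2\alpha+1)!}|z|^{2\alpha+1}$$
shows that, for measures,
\begin{equation}\label{eq:four}
S[\nu]=\frac{\alpha!^2}{\pi}\int_0^\infty\frac{\Phi_\nu(t)-[\Phi_\nu]_{2\alpha}(t)}{t^{2\alpha+2}}\,dt.
\end{equation}
We call a distribution \emph{admissible} if $\Phi_\nu(t)=O(t^{2\alpha})$ as $t\to+\infty$, and we then define $S[\nu]$ by Eq.~\eqref{eq:four}. Cauchy's estimates near zero and dominated convergence give the following continuity property.
\begin{itemize}
\item[(C)] If even entire functions $\Phi$ tend to zero locally uniformly on $\mathbb{C}$, with a common bound $C(1+t)^{2\alpha}$ on $\rb_+$, then the integral in Eq.~\eqref{eq:four} tends to zero.
\end{itemize}
Let $\nu$ be admissible and supported in $K$. Contract it slightly towards an interior point and convolve with a narrow smooth probability density. This gives measures $\nu^\varepsilon$ on $K$ that converge to $\nu$ on smooth functions, and $S[\nu^\varepsilon]\to S[\nu]$ by (C). Therefore
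\begin{equation}\label{eq:test}
P_K^\star[\nu]\geqslant-S[\nu]\quad\mbox{for every admissible $\nu$ supported in $K$.}
\end{equation}

\section{Kernels on ellipsoids}

\subsection{Closed-form formula}

Let $K$ be an ellipsoid centered at zero, with support function $h(\xi)=\max_{x\in K}\xi^\top x$. For $\ell\in\Pol^*$, we define $\nu_\ell$ by
\begin{equation}\label{eq:wave}
\hat\nu_\ell(\xi)=\frac12\sum_\pm A_\ell(\xi,\pm h(\xi))\,e^{\pm ih(\xi)},\qquad
A_\ell(\xi,s)=\sum_{j=0}^\alpha\frac{i^j}{j!}\,\ell\big((\xi^\top x-s)^j\big).
\end{equation}
Since $h^2$ is a quadratic form, $\hat\nu_\ell$ is a combination of $\cos h$ and $(\sin h)/h$ with polynomial coefficients. After a linear change of variables, these are the Fourier transforms of the two propagators of the wave equation at time one. Hence $\nu_\ell$ is a real distribution supported in $K$, and even in $\partial K$ when $d\geqslant3$ is odd~\cite[Section 2.4]{evans}.

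\begin{proposition}[Equality case]\label{prop:ell}
Let $\alpha\in\mathbb{N}$. A convex body $K$ satisfies $P_K^\star=\frac12P_K$ if and only if it is an ellipsoid.
\end{proposition}
\begin{proof}
Let $K$ be an ellipsoid, which we may center. For fixed $w$ and real $t$, put $F(b)=e^{itb}A_\ell(tw,tb)$ and $h=h(w)$. Then $\hat\nu_\ell(tw)=\frac12(F(h)+F(-h))$, and the derivative of $F$ telescopes:
$$F'(b)=\frac{(it)^{\alpha+1}}{\alpha!}\,e^{itb}\,\ell\big((w^\top x-b)^\alpha\big).$$
Thus $\hat\nu_\ell(tw)=F(0)+O(t^{\alpha+1})$, which says that $\nu_\ell$ extends $\ell$. By the parallelogram identity,
$$|\hat\nu_\ell(tw)|^2=\tfrac12|F(h)|^2+\tfrac12|F(-h)|^2-\tfrac14|F(h)-F(-h)|^2.$$
The first two terms are polynomials in $t$ of degree at most $2\alpha$, and the third is $O(t^{2\alpha+2})$ at zero. So $\nu_\ell$ is admissible, and Plancherel's formula gives
\begin{equation}\label{eq:value}
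-S[\nu_\ell]=\frac1{4\pi}\E\int_0^\infty\Big|\int_{-h}^he^{itb}\,\ell\big((w^\top x-b)^\alpha\big)db\Big|^2dt=\frac12P_K[\ell].
\end{equation}
Eq.~\eqref{eq:star} and Eq.~\eqref{eq:test} now give $P_K^\star=\frac12P_K$.

For the converse we use moment conditions, as Boman~\cite{boman} does for Radon transforms supported on tangent planes. Let $\ell(p)$ be the coefficient of $x_1^\alpha$ in $p$, so that $U\nu=w_1^\alpha$ whenever $\nu$ extends $\ell$. If $P_K^\star[\ell]=\frac12P_K[\ell]$, then $T\nu$ can be made arbitrarily small in $L_2$. By Eq.~\eqref{eq:mom}, the function $w_1^\alpha(a_+^j+a_-^j)$ is then an $L_2$-limit on the sphere of homogeneous polynomials of degree $\alpha+j$. It is therefore such a polynomial, on all of $\rb^d$ by homogeneity. Since $a_\pm$ are locally bounded, this polynomial is divisible by $w_1^\alpha$. Taking $j=1,2$, we find that $a_++a_-$ is linear and that $W^2=2(a_+^2+a_-^2)-(a_++a_-)^2$ is a quadratic form. Thus $a_+=\frac12(a_++a_-)+\frac12W$ is the support function of an ellipsoid.
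\end{proof}

\subsection{Corresponding norm}

The usual spline semi-norm on $K$ is
$$|f|_K=\sup\big\{\nu(f):\ \nu\mbox{ a measure on $K$ vanishing on }\Pol,\ S[\nu]\leqslant1\big\}.$$
Up to a constant, it is the least homogeneous Sobolev semi-norm of order $\frac{d+1}2+\alpha$ of an extension of $f$~\cite{duchon,wendland}. The form $P_K$ is non-degenerate because the functions $(w^\top x-b)^\alpha$ span $\Pol$. Its RKHS is thus $\Pol$, with a norm $\|\cdot\|_{P_K}$.

\begin{proposition}[Exact RKHS norm]\label{prop:norm}
Let $K$ be a centered ellipsoid, and let $\nu_x$ be given by Eq.~\eqref{eq:wave} when $\ell$ is the evaluation at $x$. For $f\in\Hs$, the limit $\Pi f(x)=\lim_{\varepsilon\to0}\nu_x^\varepsilon(f)$ exists and defines an element of $\Pol$, and
$$\|f\|_\Hs^2=|f|_K^2+2\|\Pi f\|_{P_K}^2.$$
If $f$ is smooth near $K$, then $\Pi f(x)=\nu_x(f)$.
\end{proposition}
\begin{proof}
Since $k_K=\frac12P_K+k_K^\circ$, the squared norm $\|f\|_\Hs^2$ is the minimum of $2\|p\|_{P_K}^2+\|f^\circ\|^2$ over the decompositions $f=p+f^\circ$ with $p\in\Pol$ and $f^\circ$ in the RKHS of $k_K^\circ$~\cite{aronszajn}. By Eq.~\eqref{eq:value}, $k_K^\circ[\nu_x^\varepsilon]\to0$. Hence $\nu_x^\varepsilon(f^\circ)\to0$, while $\nu_x^\varepsilon(p)\to p(x)$. The decomposition is therefore unique, with $p=\Pi f$, and $\|f^\circ\|$ is the distance in $\Hs$ from $f$ to $\Pol$. The measures vanishing on $\Pol$ represent a dense subspace of the orthogonal complement of $\Pol$, with squared norm $k_K[\nu]=S[\nu]$. So this distance is $|f|_K$.
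\end{proof}

For $d=1$, $\Pi f$ is the average of the Taylor polynomials of $f$ at the two endpoints, and we recover~\cite[Prop.~2]{bach}. The extra term is a boundary term in every odd dimension. For example, on a ball of radius $R$ with $d=3$ and $\alpha=0$, Kirchhoff's formula shows that $\Pi f$ is the mean of $f+R\,\partial_nf$ over the boundary.

\section{Kernels on convex bodies}

Let $D$ be the diameter of $K$, and let $G=G(K)=\E\max_{x\in K}g^\top x$ be its Gaussian width, where $g$ is a standard Gaussian vector. We always have $G\geqslant D/\sqrt{2\pi}$. From now on, $\lesssim$ and $\asymp$ hide constants that depend only on $\alpha$ and on the integer $r$ below, never on $d$ or $K$. Norms $\|\cdot\|_{L_q}$ are with respect to $w$, and (F1)--(F3) are standard facts recalled in Appendix~\ref{app:sphere}.

\subsection{Imitating a ball}

Inscribed ellipsoids are too small for our purpose: the cube $[-1,1]^d$ has Gaussian width of order $d$, while its inscribed ellipsoids have width at most $\sqrt d$. Instead we build distributions inside $K$ that behave like those of Eq.~\eqref{eq:wave} for a ball of Gaussian width of order $G$, although this ball need not fit in $K$. The factor $e^{iLt}$ will be replaced by $\int Q_x(t)e^{itw^\top x}d\mu(x)$. Here $Q_x$ is a polynomial close to $e^{iLt}$ for small $t$, whose growth for large $t$ is offset by cancellation in the integral. The next proposition is proved in Appendix~\ref{app:key}.

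\begin{proposition}[Polynomial substitutes for a wave]\label{prop:key}
For each integer $r\geqslant1$ there are $c_r,C_r>0$ with the following property. If $G\geqslant C_rD$, there are a probability measure $\mu$, with compact support in the interior of $K$, and polynomials
$$Q_x(t)=\prod_k(1+i\lambda_k(x)t),\qquad\lambda_k(x)>0,\qquad\sum_k\lambda_k(x)=L:=c_rG,\qquad\sum_k\lambda_k(x)^2\leqslant D^2,$$
such that $x\mapsto Q_x$ is measurable with finitely many values, and
\begin{equation}\label{eq:key}
\E\Big|p(w)\int f(x)e^{itw^\top x}d\mu(x)\Big|^2\leqslant C_r\,\E|p(w)|^2
\end{equation}
for all real $t$, all complex polynomials $p$ of degree at most $r$, and all measurable $f$ with $|f(x)|\leqslant|Q_x(t)|^r$.
\end{proposition}

\subsection{Optimality up to a dimension-free factor}

For $R>0$, let $\Nq_R[\ell]=\sum_{j=0}^\alpha R^{2\alpha+1-2j}\,\E[m_j^2]$.

\begin{proposition}[Least correction on a convex body]\label{prop:main}
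For each $\alpha\in\mathbb{N}$ there is $c_\alpha>0$ such that, for all $d$ and all convex bodies $K\subset\rb^d$,
$$c_\alpha P_K\preceq P_K^\star\preceq\tfrac12P_K.$$
If $0\in K$, then $P_K^\star[\ell]\asymp P_K[\ell]\asymp\Nq_G[\ell]$ for all $\ell\in\Pol^*$.
\end{proposition}
\begin{proof}
We may assume that $0\in K$. Then $I(w)$ contains zero and has length $W$. Equivalence of norms for univariate polynomials of degree at most $\alpha$, followed by the Cauchy--Schwarz inequality, (F1) and (F2), gives
\begin{equation}\label{eq:PW}
P_K[\ell]\asymp\sum_{j=0}^\alpha\E\big[W^{2\alpha+1-2j}m_j^2\big]\lesssim\Nq_G[\ell].
\end{equation}
It remains to prove that $P_K^\star\gtrsim\Nq_G$. By the binomial formula, (F1) and (F2), moving the origin inside $K$ changes $\Nq_D$ and $\Nq_G$ only by bounded factors.

\emph{A bound in terms of the diameter.} The body $K$ contains a (possibly very thin) ellipsoid $\mathcal E$ that contains a segment of length $D/2$, with unit direction $e$. Put the origin at its center. The length of $w^\top\mathcal E$ is at least $D|w^\top e|/2$. Prop.~\ref{prop:ell}, the first part of Eq.~\eqref{eq:PW} for $\mathcal E$, (F2) and (F3) give
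\begin{equation}\label{eq:diam}
P_K^\star\succeq P_{\mathcal E}^\star=\tfrac12P_{\mathcal E}\gtrsim\Nq_D.
\end{equation}

\emph{The test distribution.} Suppose that $P_K^\star[\ell]/\Nq_G[\ell]\to0$ along a sequence of triples $(d,K,\ell)$. By Eq.~\eqref{eq:diam}, $D/G\to0$, so Prop.~\ref{prop:key} eventually applies with $r=\alpha+1$. Dilating $K$ and $\ell$ together does not change the ratio. We may thus assume that $L=1$ and $\Nq_1[\ell]=1$, so that $G\asymp1$ and $D\to0$.

Let $B$ be the ball with support function $h(\xi)=\|\xi\|/\sqrt d$, and let $\nu_\ell$ be given by Eq.~\eqref{eq:wave} for $B$. By Eq.~\eqref{eq:value} and Eq.~\eqref{eq:PW}, we have $-S[\nu_\ell]=\frac12P_B[\ell]\gtrsim1$. Define $\nu$ by
$$\hat\nu(\xi)=\frac12\sum_\pm A_\ell(\xi,\pm h(\xi))\int Q_x(\pm h(\xi))\,e^{i\xi^\top x}d\mu(x).$$
Odd powers of $h$ cancel, so the factor multiplying $e^{i\xi^\top x}$ is a polynomial in $\xi$. Thus $\nu$ is a finite sum of derivatives of restrictions of $\mu$. It is real and supported in $K$. For all complex $t$,
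$$\hat\nu(tw)=\frac12\sum_\pm A_\ell(tw,\pm t)\int Q_x(\pm t)e^{itw^\top x}d\mu(x),\qquad
\hat\nu_\ell(tw)=\frac12\sum_\pm A_\ell(tw,\pm t)e^{\pm it}.$$

\emph{Comparison.} The polynomial $w\mapsto A_\ell(tw,\pm t)$ is a combination of $m_0,\dots,m_\alpha$, and its $L_4$-norm is $\lesssim(1+|t|)^\alpha$ by (F2). For real $t$ we have $|Q_x(\pm t)|\leqslant|Q_x(t)|^r$, so Eq.~\eqref{eq:key} gives $\Phi_\nu(t)\lesssim(1+|t|)^{2\alpha}$. The same bound is clear for $\Phi_{\nu_\ell}$.

Now let $t$ range over a bounded subset of $\mathbb{C}$. We have $|\log Q_x(t)-it|\leqslant|t|^2D^2$ once $|t|D\leqslant\frac12$. By (F1), $\|e^{itw^\top x}-1\|_{L_4}\to0$ uniformly in $x\in K$. Hence $\|\hat\nu(tw)-\hat\nu_\ell(tw)\|_{L_2}\to0$, uniformly in $t$. This has two consequences. First, $S[\nu]-S[\nu_\ell]\to0$ by (C). Second, by Cauchy's formula, the linear form $\ell'$ that $\nu$ extends satisfies $\Nq_1[\ell'-\ell]\to0$.

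Eq.~\eqref{eq:test} now gives $P_K^\star[\ell']\gtrsim1$ eventually. Since $P_K^\star$ is a quadratic form with $0\preceq P_K^\star\lesssim\Nq_1$, we also get $P_K^\star[\ell]\gtrsim1$, a contradiction.
\end{proof}

\paragraph{Consequences for random features.} Any features $\varphi$ such that $\E_v[\varphi(x,v)\varphi(y,v)]$ equals $S$ plus a correction on $K$ satisfy $\E_v[\varphi(x,v)^2]\geqslant c_\alpha k_K(x,x)$ at every $x\in K$. On ellipsoids the best constant is $\frac12$, and the activation $\tau$ attains it. Applying the formula of~\cite{bach} to the smallest enclosing ball is optimal up to constants for the cube. For the $\ell_1$-ball it makes the constant term too large by a factor of order $(d/\log d)^{\alpha+1/2}$.

\paragraph{Convexity is needed.} Take $\alpha=0$. On the unit sphere, $\sqrt2-\|x-y\|$ is positive-definite, as the power series of $\sqrt{1-x^\top y}$ shows. On the unit ball, which has the same intervals $I(w)$, the constant must be of order $\sqrt d$.

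\subsection{Corresponding norms}

Every homogeneous polynomial $p_j$ of degree $j$ can be written as $p_j(x)=\E[\eta_j(w)(w^\top x)^j]$ for a unique homogeneous polynomial $\eta_j$ of degree $j$. Indeed, the map $\eta_j\mapsto p_j$ is injective because the functions $w\mapsto(w^\top x)^j$ span these polynomials. This representation ignores $K$. The next result shows that $K$ affects the network norm only through its Gaussian width.

\begin{proposition}[RKHS norm of polynomials]\label{prop:poly}
Let $r>\alpha$, $0\in K$ and $G\geqslant C_rD$. Every polynomial $p=p_0+\dots+p_r$ belongs to $\Hs$, and
$$\|p\|_\Hs^2\asymp\sum_{j=0}^rG^{2j-2\alpha-1}\,\E[\eta_j^2].$$
\end{proposition}
\begin{proof}
Both sides scale in the same way under dilations, so we take $L=1$. Then $G\asymp1$ and $D\lesssim1$. For any $\nu$, we have $\nu(p)=\sum_j\E[\eta_jm_j]$.

For the upper bound, it suffices to show that $\E[m_j^2]\lesssim k_K[\nu]$ for all measures $\nu$ on $K$ and all $j\leqslant r$. For $j\leqslant\alpha$, this follows from $k_K\succeq\frac12P_K\gtrsim\Nq_G$. For $j>\alpha$, Eq.~\eqref{eq:mom} and the Cauchy--Schwarz inequality give
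$$W^{2\alpha+1-2j}m_j^2\lesssim\int_{I(w)}\big[(T\nu)^2+\tfrac14(U\nu)^2\big]db.$$
The right-hand side has expectation $k_K[\nu]$. We conclude by (F2), applied to the event that $W$ is at most a large constant.

For the lower bound, let $\chi_x(t)=\big(\frac{Q_x(t)-Q_x(-t)}{2it}\big)^r$. This is a real even polynomial with $\chi_x(0)=1$. Fix $j\leqslant r$ and define a real distribution supported in $K$ by
$$\hat\nu(\xi)=i^j\eta_j(\xi)\int\chi_x\big(\|\xi\|/\sqrt d\big)\,e^{i\xi^\top x}d\mu(x).$$
It has $m_k=0$ for $k<j$, and $m_j=j!\,\eta_j$. We have $\|\hat\nu(tw)\|_{L_2}\lesssim\|\eta_j\|_{L_2}$ in two ranges of $t$. For real $|t|\geqslant1$, this follows from Eq.~\eqref{eq:key}, since $|t^j\chi_x(t)|\leqslant|Q_x(t)|^r$. For complex $|t|\leqslant2$, it follows from (F1) and (F2), since $|Q_x(t)|\leqslant e^2$ and hence $|\chi_x(t)|\lesssim1$ by the maximum principle.

Cauchy's estimates, Eq.~\eqref{eq:four} and Eq.~\eqref{eq:PW} then give $\|m_k\|_{L_2}\lesssim\|\eta_j\|_{L_2}$ for $k\leqslant r$, and $S[\nu]+P_K[\nu]\lesssim\|\eta_j\|_{L_2}^2$. Passing to the limit in $|\nu^\varepsilon(p)|\leqslant\|p\|_\Hs\,k_K[\nu^\varepsilon]^{1/2}$, we obtain
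$$\|\eta_j\|_{L_2}\lesssim\|p\|_\Hs+\sum_{k>j}\|\eta_k\|_{L_2}.$$
Downward induction on $j$ completes the proof.
\end{proof}

The condition $G\geqslant C_rD$ holds for the regular simplex and for all $\ell_q$-balls once $d$ is large. For example, $p(x)=\|x\|^2$ has $\eta_2=1$ on the sphere, so that $\|p\|_\Hs^2\asymp G$ for the rectified linear unit.

\section{Conclusion}

The polynomial that a wide network adds to a spline is twice the least possible one on ellipsoids, and within a dimension-free factor of it on all convex bodies. Our proof gives no useful numerical value for $c_\alpha$. It would be interesting to find the best constant, and to know whether the simplex is the worst body in each dimension.

\appendix

\section{Estimates on the sphere}\label{app:sphere}

Write $g=\varrho w$, where $\varrho=\|g\|/\sqrt d$ is independent of $w$ and satisfies $\E\varrho^2=1$ and $\E\varrho\geqslant\sqrt{2/\pi}$. The following facts transfer from their Gaussian versions~\cite[Chapter 3]{lt}.
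\begin{itemize}
\item[(F1)] We have $\E e^{w^\top z}\leqslant e^{\|z\|^2}$ and $\E W^k\leqslant C(k)G^k$. This uses Jensen's inequality in $\varrho$ and the equivalence of Gaussian moments of a norm.
\item[(F2)] A real homogeneous polynomial $m$ of degree $j$ satisfies $\|m\|_{L_4}\leqslant3^{j/2}\|m\|_{L_2}$. This uses Gaussian hypercontractivity and $\E\varrho^{4j}\geqslant(\E\varrho^{2j})^2$. By the Cauchy--Schwarz inequality, $\E[m^21_A]\geqslant\frac12\E[m^2]$ whenever $\mathbb{P}(A^c)\leqslant9^{-j}/4$.
\item[(F3)] We have $\mathbb{P}(|w_1|\leqslant u)\leqslant\frac43\mathbb{P}(|g_1|\leqslant2u)\leqslant3u$, since $\mathbb{P}(\varrho\leqslant2)\geqslant\frac34$.
\end{itemize}

\begin{lemma}\label{lem:bessel}
Let $p$ be a complex polynomial of degree at most $r$, and let $s$ be an integer with $1\leqslant s\leqslant d/10$. For all $z\in\rb^d$,
$$\big|\E\big[|p(w)|^2e^{iw^\top z}\big]\big|\lesssim\Big(1+\frac{\|z\|^2}{16s}\Big)^{-s}\,\E|p(w)|^2.$$
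\end{lemma}
\begin{proof}
By rotation, we take $z=te_1$ with $t>0$. Let $\psi(t)=\E e^{itw_1}$. For $0\leqslant j\leqslant4s$, let $R$ be the norm of the first $2j+2\leqslant d$ coordinates of $w$. The Beta distribution of $R^2/d$ gives
$$\E R^{-2j}=\frac{\Gamma(d/2)}{d^j\,j!\,\Gamma(d/2-j)}\leqslant\frac1{2^jj!}.$$
Conditioning on $R$, we have $\psi(t)=\E[j!\,(2/tR)^jJ_j(tR)]$, where the Bessel function satisfies $|J_j|\leqslant1$. Thus $\psi(t)^2\leqslant j!\,(2/t^2)^j$, and
$$\psi(t)^2\Big(1+\frac{t^2}{16s}\Big)^{4s}\leqslant\psi(t)^2\sum_{j=0}^{4s}\frac{(t^2/4)^j}{j!}\leqslant2.$$
For $a\leqslant2r$, we have $|\psi^{(2a)}|\leqslant\E w_1^{2a}\lesssim1$. The Landau--Kolmogorov inequality $\|\psi^{(a)}\|_\infty^2\leqslant C(a)\|\psi\|_\infty\|\psi^{(2a)}\|_\infty$ on $[t,\infty)$ then gives $|\psi^{(a)}(t)|\lesssim(1+t^2/16s)^{-s}$.

Finally, $\E[|p(w)|^2\,|\,w_1]$ is a polynomial in $w_1$ of degree at most $2r$. It is non-negative on the range of $w_1$ and has mean $\E|p|^2$. For $d\geqslant10$, the density of $w_1$ is bounded below on $[-1,1]$ by a universal constant. The coefficients of this polynomial are therefore $\lesssim\E|p|^2$, and the lemma follows from the bounds on $\psi^{(a)}$.
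\end{proof}

\section{Proof of Proposition~\ref{prop:key}}\label{app:key}

The Gaussian width $G(\cdot)$ is non-negative, monotone, and linear under Minkowski combinations with non-negative weights. It is unchanged by translations and by taking convex hulls.

A \emph{$(\delta,N)$-family} consists of $N\geqslant2$ polytopes of diameter at most $\delta$, at mutual distances at least $\delta$, whose union has diameter at most $36\delta$. It is \emph{sparse} if the mutual distances are at least $2\delta$. Comparing volumes shows that $N\leqslant73^d$.

\subsection{Extracting one family}

The next lemma uses the greedy partition of Talagrand~\cite{talagrand}.

\begin{lemma}\label{lem:family}
Let $H$ be a polytope of diameter at most $\Delta$, and let $N_0\geqslant2$. If $G(H)>6\Delta\sqrt{\log N_0}$, then $H$ contains a sparse $(\delta,N)$-family with $N\geqslant N_0$, each of whose members has width at least
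$$G(H)-6\Delta\sqrt{\log N_0}-310\,\delta\sqrt{\log N}.$$
\end{lemma}
\begin{proof}
Let $r_j=6^{-j}\Delta$. A \emph{cell} of level $j$ is a finite set lying within distance $r_j$ of one of its points.

We split such a cell $A$ as follows. Among the remaining points, choose $y$ so that the set of remaining points within $r_{j+2}$ of $y$, called the \emph{core}, has the largest width. Remove the remaining points within $r_{j+1}$ of $y$; they form a \emph{piece}, which is a cell of level $j+1$. Repeat until no point is left. By the choice of $y$, a cell of level $j+2$ contained in a piece has width at most that of the core of this piece.

Label the pieces $B_1,B_2,\dots$ by decreasing width, and let $x_0$ be the center of $A$. By Gaussian concentration, $\max_{x\in B_i}g^\top(x-x_0)$ exceeds $G(B_i)+r_j(2\sqrt{\log2i}+u)$ with probability at most $(2i)^{-2}e^{-u^2/2}$. Summing over $i$ and integrating over $u\geqslant0$,
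$$G(A)\leqslant\max_i\big[G(B_i)+3r_j\sqrt{\log2i}\big].$$
Let $N(A)$ be a maximizing index, and let $\gamma(A)=3r_j\sqrt{\log2N(A)}$. We call $B_1,\dots,B_{N(A)}$ the \emph{children} of $A$. Each of them has width at least $G(A)-\gamma(A)$.

Let $A_0$ be the vertex set of $H$, and let $A_{j+1}$ be a child of $A_j$ with the largest $\gamma$. Write $\gamma_j=\gamma(A_j)$. The cells are eventually singletons, so $\gamma_j\to0$ and $G(H)\leqslant\sum_j\gamma_j$. The levels with $N(A_j)<N_0$ contribute at most $6\Delta\sqrt{\log N_0}$ to this sum. Hence there is a first level $j_0$ with $N(A_{j_0})\geqslant N_0$.

Let $j\geqslant j_0$ be the first level with $\gamma_{j+1}\leqslant2\gamma_j$. Between $j_0$ and $j$, the value of $\gamma$ more than doubles at each step. Therefore $N:=N(A_j)\geqslant N_0$ and
$$G(A_j)\geqslant G(H)-6\Delta\sqrt{\log N_0}-\gamma_j.$$
Every child of $A_j$ has $\gamma\leqslant2\gamma_j$, so it has itself a child of width at least $G(A_j)-3\gamma_j$. Its core is at least as wide. The centers of the cores are more than $6r_{j+2}$ apart, so the convex hulls of these $N$ cores form a sparse family with $\delta=2r_{j+2}=r_j/18$. Finally, $4\gamma_j\leqslant310\,\delta\sqrt{\log N}$.
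\end{proof}

\subsection{Building the measure}

To absorb the growth of a polynomial, $\mu$ must keep branching at all finer scales at least as fast as it has before. This is where convexity is used.

\begin{lemma}\label{lem:measure}
If $G/D$ is large enough in terms of $r$, there is a probability measure $\mu$ with compact support in the interior of $K$ with the following property. To each $x$ in its support are attached finite sequences of reals $\epsilon_n>0$ and integers $q_n\geqslant1$, measurably and with finitely many possibilities, such that
$$\epsilon_1\leqslant D,\qquad\epsilon_{n+1}\leqslant\epsilon_n/2,\qquad r\sum_nq_n\leqslant d/10,\qquad\sum_n\epsilon_n\sqrt{q_n}\gtrsim G,$$
$$\int\Lambda_x(\|x-y\|)\,d\mu(y)\leqslant2,\qquad\mbox{where }\ \Lambda_x(\rho)=\prod_n\max\{1,\epsilon_n/\rho\}^{3rq_n}.$$
\end{lemma}
\begin{proof}
Let $\theta=1/74$, and let $N_*$ be large in terms of $r$. We assume that $6D\sqrt{\log N_*}\leqslant G/8$. Apply Lemma~\ref{lem:family}, with $\Delta=D$ and $N_0=N_*$, to a polytope of width at least $G/2$ in the interior of $K$. This gives a first family.

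We now draw a random point in stages, and $\mu$ will be its law. A stage starts from a $(\delta,N)$-family $(H_i)$. Let $H$ be the convex hull of its union, $v=\min_iG(H_i)$ and $M=\lfloor\sqrt{N/2}\rfloor$. The stage draws \emph{digits} $i_0,i_1,\dots$, independently and each uniformly among $M$ indices. The final point will lie in $H$.

\emph{Last stage.} If $v\leqslant9\delta\sqrt{\log N}$, fix points $y_i\in H_i$, draw infinitely many digits in $\{1,\dots,M\}$, and output $(1-\theta)\sum_{l\geqslant0}\theta^ly_{i_l}$.

\emph{Other stages.} Otherwise, apply Lemma~\ref{lem:family} to each $H_i$, with $\Delta=\delta$ and $N_0=N^2$. We get sparse $(\delta^{(i)},N^{(i)})$-families $(H_{i,m})_m$ with $\delta^{(i)}\leqslant\delta/2$ and minimal widths $v^{(i)}\in[0,G]$. Since $N\geqslant2M^2$, we can fix $2M$ indices whose values $v^{(i)}$ differ by at most $G/M$.

Draw $i_0$ among the $M$ of these indices with the largest $\delta^{(i)}$, and put $\delta'=\delta^{(i_0)}$ and $N'=N^{(i_0)}$. Let $\bar l\geqslant0$ be the smallest integer with $\theta^{\bar l+3}\delta<\delta'$. Draw $i_1,\dots,i_{\bar l}$ among the other $M$ indices. The next stage starts from
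$$H_m'=(1-\theta)H_{i_0,m}+Z,\qquad Z=(1-\theta)\sum_{l=1}^{\bar l}\theta^lH_{i_l,1}+\theta^{\bar l+1}H_{i_0,1}.$$
The weights in $Z$ add up to $\theta$, and $\delta^{(i_l)}\leqslant\delta'$, so $Z$ has diameter at most $\theta\delta'$. As $(H_{i_0,m})_m$ is sparse, $(H'_m)_m$ is a $(\delta',N')$-family contained in $H$. By linearity of the width, its minimal width satisfies
\begin{equation}\label{eq:loss}
v'\geqslant v^{(i_0)}-G/M\geqslant v-9\delta\sqrt{\log N}-310\,\delta'\sqrt{\log N'}-G/M.
\end{equation}

\emph{Separation.} We claim that two outcomes that first differ at digit $i_l$ of a stage are at distance at least $\theta^l\delta/4$. In a last stage, the distance is at least $\theta^l(1-\theta-36\theta)\delta=\theta^l\delta/2$. In another stage, the same bound holds for $l=0$, because the outcome lies in $(1-\theta)H_{i_0}+\theta H$. For $l\geqslant1$, fix points $y_i\in H_{i,1}$. Each outcome is within $36\delta'$ of its anchor $(1-\theta)\sum_{k=0}^{\bar l}\theta^ky_{i_k}+\theta^{\bar l+1}y_{i_0}\in H'_1$. The two anchors are at least $\theta^l\delta/2$ apart. Since $\bar l\geqslant l\geqslant1$, we have $\delta'\leqslant\theta^{l+2}\delta$, so $72\delta'\leqslant\theta^l\delta/4$. This proves the claim. In particular, a point $x$ determines its digits.

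\emph{Parameters.} Let $(\delta_n,N_n,M_n)$ be the parameters of the successive stages of $x$. Since $N_n^2\leqslant N_{n+1}\leqslant73^d$, the number of stages is bounded. Put
$$\epsilon_n=\delta_n/4,\qquad q_n=\lfloor(\log N_n)/(200r)\rfloor.$$
For $N_*$ large, we have $q_n\geqslant1$, $\sum_n1/M_n\leqslant1/8$ and $N_n^{0.39}\leqslant M_n/2$. Moreover,
\begin{equation}\label{eq:deg}
r\sum_{n'\leqslant n}q_{n'}\leqslant\frac{\log N_n}{100}\leqslant\frac d{10}.
\end{equation}
The first family has minimal width at least $3G/8-310\delta_1\sqrt{\log N_1}$. Summing Eq.~\eqref{eq:loss} up to the last stage gives $G/4\leqslant319\sum_n\delta_n\sqrt{\log N_n}$. Thus $\sum_n\epsilon_n\sqrt{q_n}\gtrsim G$.

\emph{The integral.} Number all the digits of $x$ by $k=1,2,\dots$, and let $\rho_k$ be the corresponding separation $\theta^l\delta_n/4$. We have $\Lambda_x(\rho_1)=1$ and $\theta^3\leqslant\rho_{k+1}/\rho_k\leqslant1$. If digit $k$ belongs to stage $n$, only the factors of index at most $n$ differ from one in $\Lambda_x(\rho_{k+1})$. By Eq.~\eqref{eq:deg},
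$$\frac{\Lambda_x(\rho_{k+1})}{\Lambda_x(\rho_k)}\leqslant\theta^{-9(\log N_n)/100}\leqslant N_n^{0.39}\leqslant\frac{M_n}2.$$
Given that a point $y$ drawn from $\mu$ shares the earlier digits of $x$, it shares digit $k$ with probability $1/M_n$. Hence the points $y$ that first differ from $x$ at digit $k$ contribute at most $2^{1-k}$ to the integral. Summing over $k$ gives the bound $2$.
\end{proof}

\subsection{Building the polynomials}

We use products of linear factors whose phases add up, as for Bernstein--Szeg\H{o} polynomials~\cite{szego}:
$$Q_x(t)=\prod_n\Big(1+\frac{i\kappa\epsilon_nt}{\sqrt{q_n}}\Big)^{q_n}.$$
If $c_r$ is small enough, Lemma~\ref{lem:measure} lets us choose $\kappa=\kappa(x)\leqslant1/(8\sqrt r)$ with $\sum_k\lambda_k=\kappa\sum_n\epsilon_n\sqrt{q_n}=c_rG$. We also have $\sum_k\lambda_k^2=\kappa^2\sum_n\epsilon_n^2\leqslant D^2$.

Fix $\rho>0$ and a real $t$. Let $u_n=\min\{\rho/\epsilon_n,\epsilon_n/\rho\}$, so that $\sum_nu_n\leqslant4$. Treating the cases $\epsilon_n\leqslant\rho$ and $\epsilon_n>\rho$ separately, we check that
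$$1+\frac{\kappa^2\epsilon_n^2t^2}{q_n}\leqslant\max\{1,\epsilon_n/\rho\}^3\Big(1+\frac{\kappa^2\rho^2t^2u_n}{q_n}\Big).$$
With $s=r\sum_nq_n\leqslant d/10$, the inequality of arithmetic and geometric means gives
\begin{equation}\label{eq:Q}
|Q_x(t)|^{2r}\leqslant\Lambda_x(\rho)\Big(1+\frac{\rho^2t^2}{16s}\Big)^s.
\end{equation}
Let $\Psi(z)=\E[|p(w)|^2e^{itw^\top z}]$, whose modulus is even. Using $2|f(x)f(y)|\leqslant|f(x)|^2+|f(y)|^2$, the left-hand side of Eq.~\eqref{eq:key} is
$$\iint f(x)\overline{f(y)}\,\Psi(x-y)\,d\mu(x)d\mu(y)\leqslant\iint|Q_x(t)|^{2r}\,|\Psi(x-y)|\,d\mu(y)d\mu(x).$$
By Lemma~\ref{lem:bessel} and Eq.~\eqref{eq:Q} with $\rho=\|x-y\|$, the integrand is $\lesssim\Lambda_x(\|x-y\|)\,\E|p|^2$. Lemma~\ref{lem:measure} then gives Eq.~\eqref{eq:key}. \qed

\begin{thebibliography}{99}

\bibitem{duchon} Jean Duchon. Splines minimizing rotation-invariant semi-norms in Sobolev spaces. In \emph{Constructive Theory of Functions of Several Variables}, pages 85--100. Springer, 1977.

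\bibitem{wendland} Holger Wendland. \emph{Scattered Data Approximation}. Cambridge University Press, 2004.

\bibitem{leroux} Nicolas Le Roux and Yoshua Bengio. Continuous neural networks. In \emph{Artificial Intelligence and Statistics}, pages 404--411, 2007.

\bibitem{bach} Francis Bach. On the relationship between multivariate splines and infinitely-wide neural networks. arXiv:2302.03459, 2023.

\bibitem{as} Ralph Alexander and Kenneth B. Stolarsky. Extremal problems of distance geometry related to energy integrals. \emph{Transactions of the American Mathematical Society}, 193:1--31, 1974.

\bibitem{hnw} Aicke Hinrichs, Peter Nickolas, and Reinhard Wolf. A note on the metric geometry of the unit ball. \emph{Mathematische Zeitschrift}, 268:887--896, 2011.

\bibitem{cgp} Daniel Carando, Daniel Galicer, and Dami\'an Pinasco. Energy integrals and metric embedding theory. arXiv:1312.0678, 2013.

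\bibitem{rw} Emily Roff and Simon Willerton. The microscopic weighting on a metric space. arXiv:2607.05349, 2026.

\bibitem{pendyala} Venkata Siddharth Pendyala. Thirteen results in magnitude theory. arXiv:2610.13958, 2026.

\bibitem{meckes} Mark W. Meckes. On the magnitude and intrinsic volumes of a convex body in Euclidean space. \emph{Mathematika}, 66:343--355, 2020.

\bibitem{matheron} Georges Matheron. The intrinsic random functions and their applications. \emph{Advances in Applied Probability}, 5:439--468, 1973.

\bibitem{evans} Lawrence C. Evans. \emph{Partial Differential Equations}. American Mathematical Society, second edition, 2010.

\bibitem{boman} Jan Boman. A hypersurface containing the support of a Radon transform must be an ellipsoid. I: The symmetric case. \emph{Journal of Geometric Analysis}, 31, 2021.

\bibitem{aronszajn} Nachman Aronszajn. Theory of reproducing kernels. \emph{Transactions of the American Mathematical Society}, 68:337--404, 1950.

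\bibitem{lt} Michel Ledoux and Michel Talagrand. \emph{Probability in Banach Spaces}. Springer, 1991.

\bibitem{talagrand} Michel Talagrand. \emph{Upper and Lower Bounds for Stochastic Processes}. Springer, second edition, 2021.

\bibitem{szego} G\'abor Szeg\H{o}. \emph{Orthogonal Polynomials}. American Mathematical Society, fourth edition, 1975.

\end{thebibliography}
\end{document}
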